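# Predictive information along a diagonal of the planar Ising model

Claude

*Autonomous unpublished manuscript*

**Keywords:** phase transitions · information theory · subextensive scaling · conformal invariance

**Abstract.** We read the spins on a diagonal of the zero-field square-lattice Ising model as a time series. The same series results from measuring the ground state of the transverse-field Ising chain. At the critical point, we prove that the information between a past of length $N$ and the infinite future is $\kappa\log N+\mathrm{const}+o(1)$, with $\kappa>0$. When a gap separates past and future, and the three lengths grow in proportion, the critical information converges to a function of their cross-ratio. In a fixed range of temperatures on both sides of the transition, predictive information stays within a constant of $\kappa\log\min(N,\xi)$, where $\xi$ is the correlation length. We do not obtain a closed form for $\kappa$.

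## 1 Introduction

Critical phenomena are normally described through an order parameter, and choosing one requires prior insight into the system. Information theory offers a description that needs no such choice. One reads a configuration as a stationary sequence $\sigma_x$ and asks how much a stretch of it reveals about what follows. In natural units, the *predictive information* is

$$
\begin{aligned}
I_{\rm pred}(N,M|L)&=I[\sigma_1,\dots,\sigma_N;\ \sigma_{N+L+1},\dots,\sigma_{N+L+M}],\\
I_{\rm pred}(N)&=\lim_{M\to\infty}I_{\rm pred}(N,M|0)=S(N)-hN ,
\end{aligned}\tag{1}
$$

where $S(N)$ is the entropy of $N$ consecutive variables and $h$ is the entropy rate.

Bialek, Nemenman and Tishby [1] connected the divergence of $I_{\rm pred}$ with criticality. Tchernookov and Nemenman [2] proposed it as a universal order parameter, introduced the gap $L$, and studied a Langevin equation with one degree of freedom. Their proposal rests on three expectations: the information diverges logarithmically at a continuous transition, the gap removes its microscopic part, and it crosses over to a constant near the transition. They pointed out that the crossover was unexplored even in equilibrium.

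For Gaussian sequences, such questions reduce to asymptotics of determinants. For the Ising model they do not. Each probability is a determinant, but the entropy is a nonlinear sum over exponentially many of them. The logarithm was observed numerically in Refs. [3, 4]. Alcaraz and Rittenberg [5] conjectured that the central charge fixes its coefficient, which would give $\kappa=1/16$. Stéphan [6] found instead $8\kappa=0.4801629(2)$. Rajabpour [7] recently represented the critical distribution by independent long-range links, and organized $\kappa$ into an expansion whose renormalization and summation remain unproved. Khanna, Murciano and Vasseur [8] developed a perturbative boundary field theory and explained why replica continuation fails here. To our knowledge, the logarithmic law itself has not been proved.

In this paper we prove all three expectations for a diagonal of the zero-field square-lattice model. Theorem 1 gives the critical logarithmic law, with a convergent constant term. Theorem 2 shows that the critical information across a gap has a conformally invariant scaling limit. Theorem 3 gives the crossover, with the same $\kappa$ and a bounded error, in a fixed temperature range around the transition.

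The proof does not evaluate the entropy. An energy estimate shows that the optimal predictor is insensitive to any single spin. We can therefore reuse that predictor after deleting or repeating a spin. Summed over positions, these operations generate conformal transformations. The gap of Ref. [2] is what makes the resulting errors small.

## 2 The model

Let $\sigma_x$ be the spin at $(x,x)$ in the infinite-volume nearest-neighbor Ising model on $\mathbb Z^2$, with inverse temperature $\beta$ and free boundary conditions. Put

$$g=\sinh^{-2}2\beta,\qquad \xi=|1-g|^{-1}.$$

The transition is at $g=1$. For $1/2\le g\le2$, the number $\xi$ is comparable to the correlation length. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

We use the exact solution in the following form [9, 10]. The diagonal transfer matrix commutes with $-\sum_x(Z_xZ_{x+1}+gX_x)$, and $\sigma$ has the law of the $Z$ measurements in the symmetric ground state of this chain. Introduce Majorana operators by $X_x=i\gamma_{2x}\gamma_{2x+1}$ and $Z_xZ_{x+1}=i\gamma_{2x+1}\gamma_{2x+2}$. The state obeys Wick's theorem. Distinct Majoranas with indices of equal parity are uncorrelated, and

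$$\langle i\gamma_{2x+1}\gamma_{2y+2}\rangle=\hat\phi_g(y-x),\qquad \phi_g(\theta)=\frac{1-ge^{-i\theta}}{|1-ge^{-i\theta}|}.\tag{2}$$

Bond $x$ joins sites $x$ and $x+1$ and carries the variable $\tau_x=\sigma_x\sigma_{x+1}$. The moments $E\prod_{x\in\Lambda}\tau_x$ are the principal minors of the matrix in Eq. (2).

Until Theorem 3 we take $g=1$. Then $\hat\phi_1(r)=1/[\pi(r+\frac12)]$, and $\langle X_x\rangle=\langle Z_xZ_{x+1}\rangle=2/\pi$. Write $q_r=1-1/(4r^2)$. Cauchy's determinant and Wallis's product $\prod_{r\ge1}q_r=2/\pi$ give

$$E\prod_{x\in\Lambda}\tau_x=(2/\pi)^{|\Lambda|}\prod_{x<y\text{ in }\Lambda}q_{y-x}^{-1}=\prod_{x\in\Lambda,\ y\notin\Lambda}q_{|x-y|}^{1/2}.$$

This yields the representation of Ref. [7], which we use in Poisson form. A *link* is a pair of bonds $e=\{i,j\}$, $i<j$, with length $|e|=j-i$. Let $\omega_e$ be independent Poisson variables with means $\lambda_e=\lambda_{|e|}$, and set

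$$\lambda_r=-\tfrac14\log q_r=\frac1{16r^2}+O(r^{-4}),\qquad \tau_x=(-1)^{\sum_{e\ni x}\omega_e}.\tag{3}$$

These variables have the required moments, and an independent fair sign then determines $\sigma$. Adding the link $\{i,j\}$ flips the spins $i+1,\dots,j$. We write $\sigma^e$, $\sigma^k$ and $\sigma^\zeta$ for the configuration with this interval, a site $k$, or a set $\zeta$ flipped.

Each parity of $\omega_e$ has probability at least $c|e|^{-2}$. Hence every finite marginal satisfies

$$P(\sigma^e)\le C|e|^2P(\sigma).\tag{4}$$

For disjoint finite sets of sites $V$ and $Y$, define the information density

$$G=\log\frac{P(\sigma_V,\sigma_Y)}{P(\sigma_V)P(\sigma_Y)},\qquad EG=I[\sigma_V;\sigma_Y].$$

It is even under a global flip, so it is a function of $\omega$. Put $\nabla_eG=G(\omega+e)-G(\omega)$, and write $\nabla_kG$ when $e$ flips only site $k$. By Eq. (4),

$$|\nabla_eG|\le C\log(2|e|).\tag{5}$$

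## 3 Screening in the model

For $k\in V$, let $\chi_k$ be the Hellinger distance between the predictions made before and after flipping $k$:

$$\chi_k^2=\sum_{\sigma_Y}\Big(\sqrt{P(\sigma_Y|\sigma_V)}-\sqrt{P(\sigma_Y|\sigma_V^k)}\Big)^2=E\big[(e^{\nabla_kG/2}-1)^2\,\big|\,\sigma_V\big].$$

By Eq. (5), $\|\nabla_kG\|_2\le C\|\chi_k\|_2$.

**Lemma 1.** *If $V\supset[k-R,k+R]$, then $E\chi_k^2\le CR^{-2}$, uniformly in $V$ and $Y$.*

The use of square roots of probabilities as trial states follows Hastings [11]. The operator bound below is a lattice analogue of the energy inequalities of Ref. [12].

*Proof.* Take $k=0$. For finite $\Lambda\ni x$, put $\mathcal F_\Lambda(x)=\sum_{\sigma_\Lambda}\sqrt{P(\sigma_\Lambda)P(\sigma_\Lambda^x)}$. By the Cauchy–Schwarz inequality, this decreases as $\Lambda$ grows and is at least $\langle X_x\rangle=2/\pi$. Moreover,

$$\mathcal F_V(0)-\mathcal F_{V\cup Y}(0)=\tfrac12\sum_{\sigma_V}\sqrt{P(\sigma_V)P(\sigma_V^0)}\ \chi_0^2\ \ge\ cE\chi_0^2 .$$

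It therefore suffices to prove $\mathcal F_{[-2R,2R]}(0)\le2/\pi+CR^{-2}$.

Let $v_j=(2R-|j|)_+$ and $\mathcal H=\sum_jv_jv_{j+1}\,i\gamma_j\gamma_{j+1}$. This operator acts on the spins in $\Lambda=[-R,R]$. Its largest eigenvalue is half the trace norm of $v\mathsf Dv$, where $v$ is diagonal and the nonzero entries of $\mathsf D$ are $\mathsf D_{j,j+1}=-\mathsf D_{j+1,j}=1$. The symbol of $|\mathsf D|$ is $2|\sin\theta|$, with mean $4/\pi$. Hence

$$\mathcal H\le\tfrac12\operatorname{Tr}(v|\mathsf D|v)=\frac2\pi\sum_jv_j^2 .$$

In the unit vector $\sqrt{P(\sigma_\Lambda)}$, the expectation of $X_x$ is $\mathcal F_\Lambda(x)$, and that of $Z_xZ_{x+1}$ is $2/\pi$. Therefore

$$\sum_xv_{2x}v_{2x+1}\Big(\mathcal F_\Lambda(x)-\frac2\pi\Big)\le\frac1\pi\sum_j(v_{j+1}-v_j)^2=\frac{4R}\pi .$$

The weights on the left sum to at least $cR^3$, and $\mathcal F_\Lambda(x)\ge\mathcal F_{[-2R,2R]}(0)$ by stationarity. ∎

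For a whole block, a much cruder estimate is enough.

**Lemma 2.** *Let $U$ be an interval of $l\ge2$ sites.*

(a) $I[\sigma_U;\sigma_{U^c}]\le C\log^2l$.

(b) *For a sufficiently large constant $C_0$, put $R_l=e^{C_0\log^2l}$. If an interval $V$ extends $U$ by at least $R_l$ sites on each side, then $I[\sigma_U;\sigma_{V^c}|\sigma_{V\setminus U}]\le C/l$.*

*Proof.* Fix the global sign at a site outside $U$. Construct $\hat\sigma_U$ from the all-plus configuration using only the links whose intervals lie in $U$. Then $\sigma_U=\hat\sigma_U^\zeta$, where $\hat\sigma_U$ is independent of $(\zeta,\sigma_{U^c})$. The set $\zeta$ is a union of at most $\nu+1$ intervals, where $\nu$ counts the other links that end at an interior bond of $U$. This count is Poisson with mean at most $C\log l$. Thus $I[\sigma_U;\sigma_{U^c}]\le S[\zeta]\le C\log^2l$, which is (a).

For (b), take a finite $Y\subset V^c$. Replacing $\sigma_U$ by the independent $\hat\sigma_U$ gives a predictor of $\sigma_Y$ that uses only $\sigma_{V\setminus U}$. It cannot outperform the true conditional law, so

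$$I[\sigma_U;\sigma_Y|\sigma_{V\setminus U}]\le E[G(\sigma)-G(\sigma^\zeta)].$$

The integrand is at most $Cl$, and $\nu\le C\log l$ except with probability $l^{-2}$. Outside this exception, $\zeta$ is one of at most $e^{C\log^2l}$ sets.

For each such fixed set, flip its sites one by one from left to right. Every intermediate set is a union of $O(\log l)$ intervals. By Eq. (4), the corresponding flipped configuration has density at most $e^{C\log^2l}$ relative to $P$. Apply Lemma 1 to each step and sum over steps and sets. The result is $C/l+e^{C\log^2l}/R_l$. Choose $C_0$ large and let $Y$ increase to $V^c$. ∎

## 4 Invariance of predictive information

Fix $a,l,b\ge2$, and put $n=a+l+b$ and $m=\min(a,l,b)$. The past is $A=[1,a]$ and the future is $B=[a+l+1,n]$. Write $J=J(a,l,b)=I_{\rm pred}(a,b|l)$. Let $G$ be the information density of $A$ and $B$. It depends only on $\tau_1,\dots,\tau_{n-1}$.

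For a bond $x$ and a choice of sign, define

$$\sigma'_y=\sigma_y\quad(y\le x),\qquad \sigma'_y=\sigma_{y\pm1}\quad(y>x).$$

The upper sign deletes a spin, which merges two bonds. The lower sign repeats a spin, which inserts a bond without links. In both cases $\sigma'$ has the form (3), with intensities $\lambda_e+\delta_e^{x,\pm}$. For $e=\{i,j\}$ of length $r$,

$$
\delta_e^{x,+}=\begin{cases}\lambda_{r+1},&x\in e,\\ \lambda_{r+1}-\lambda_r,&i<x<j,\end{cases}\qquad
\delta_e^{x,-}=\begin{cases}-\lambda_r,&x\in e,\\ \lambda_{r-1}-\lambda_r,&i<x<j,\end{cases}\tag{6}
$$

and both vanish otherwise.

Let $\Psi(\delta)=E_\delta G$ be the mean of the *fixed* function $G$ under the intensities $\lambda+\delta$. Then $\partial\Psi/\partial\delta_e=E_\delta\nabla_eG$. For $1\le x<n$, let $J^{x,\pm}$ be $J$ with one argument changed by $\pm1$. That argument is $a$ if the bond lies inside $A$, $b$ if it lies inside $B$, and $l$ otherwise. We claim that

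$$J^{x,\pm}-J\ \ge\ \Psi(\delta^{x,\pm})-\Psi(0).\tag{7}$$

Indeed, $J^{x,\pm}\ge I[\sigma'_A;\sigma'_B]$ by data processing. At least one of the two marginals is unchanged, say that of $B$. Positivity of relative entropy then gives the variational bound [13]

$$I[\sigma_A';\sigma_B']\ge E\log\frac{P(\sigma_B'|\sigma_A')}{P(\sigma_B')}=\Psi(\delta^{x,\pm}).$$

We next show that changing one argument $k$ of $J$ by one changes $J$ by

$$O(k^{-1}\log^2k).\tag{8}$$

For $k=l$, apply Eq. (7) with both signs at the middle of the gap. Only links of length at least $l/2$ contribute, and Eqs. (5) and (6) give the bound. For $k=a$, the increment lies between $0$ and $S[\sigma_0|\sigma_A]-h\le I_{\rm pred}(a)/a$, so Lemma 2(a) applies. This also holds when $l=0$. The case $k=b$ is symmetric.

**Lemma 3.** *Let $\varepsilon=1/160$, and let $f(x)=1$ or $f(x)=x/n$. For all sufficiently large $m$ and both signs,*

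$$\sum_{x=1}^{n-1}f(x)\,(J^{x,\pm}-J)\ \ge\ -Cm^{-\varepsilon}.$$

*Proof.* We sum the right side of Eq. (7), beginning with its linear part. For a fixed link, $\delta_e^{x,\pm}$ is symmetric in $x$ about the midpoint $\bar e$. Since $f$ is affine,

$$\sum_{x\in\mathbb Z}f(x)\delta_e^{x,\pm}=f(\bar e)s_\pm(|e|),\qquad s_\pm(r)=(r\pm1)\lambda_{r\pm1}-(r\mp1)\lambda_r=O(r^{-3}).$$

The terms of order $r^{-2}$ cancel because $\lambda_r$ has an inverse-square tail.

To add the bonds $x\notin[1,n-1]$ to our sum, first keep only links with $|e|\le R$. Take such an $x$ and a bond $j\in[1,n-1]$ with $|x-j|\le R$. The sum of $\delta_e^{x,\pm}$ over the retained links $e\ni j$ telescopes to $\lambda_{R+1}$ or $-\lambda_R$. All contributing links have their other end outside $[1,n-1]$, so they have the same $\nabla_eG$, whichever side $x$ is on. Since $\sum_{|x-j|\le R}f(x)=O(R)$, the total contribution of these bonds vanishes as $R\to\infty$. Thus

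$$\sum_{x=1}^{n-1}f(x)\,\Psi'(0)\delta^{x,\pm}=\sum_ef(\bar e)\,s_\pm(|e|)\,E\nabla_eG .$$

Every link that contributes has an end in $[1,n-1]$, so $|f(\bar e)|\le1+|e|/n$. Appendix A constructs numbers $D_x$ with $\sum_xD_x^{-41/40}\le Cm^{-\varepsilon}$ such that

$$\big|\Psi(\delta^{x,\pm})-\Psi(0)-\Psi'(0)\delta^{x,\pm}\big|+\sum_{e\ni x}\frac{1+|e|/n}{|e|^3}\,|E\nabla_eG|\le CD_x^{-41/40}.\tag{9}$$

Summing over $x$ proves the lemma. ∎

Extend $J$ to real arguments by taking integer parts. The two choices of $f$ correspond to the following vector fields in the coordinates $(a,l,b)$:

$$\mathcal V_0=(a,\ l,\ b),\qquad \mathcal V_1=\frac1{2n}\big(a^2,\ (a+l)^2-a^2,\ n^2-(a+l)^2\big).$$

**Lemma 4.** *If $m$ is sufficiently large and $\log n\le m^{1/8}$, then following either field forward for a time at most $1$ changes $J$ by $O(m^{-\varepsilon})$.*

*Proof.* Fix $w=\lfloor\sqrt m\rfloor$ at the starting point. Let $\tilde J$ be the average of $J$ over shifts in $[0,w]^3$. By Eq. (8), $\tilde J-J=O(w\log^2m/m)$.

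The derivative $\partial_a\tilde J$ equals the average of the forward differences in $a$, up to $O(\log^2a/(aw))$. It also equals the average of the backward differences, with the same error. Analogous statements hold for $l$ and $b$.

On the averaging cube, the three coefficients in Lemma 3 equal the components of $\mathcal V_i$ up to $O(w)$. Averaging that lemma with the upper sign therefore bounds $\mathcal V_i\cdot\operatorname{grad}\tilde J$ from below, and the lower sign bounds it from above:

$$|\mathcal V_i\cdot\operatorname{grad}\tilde J|\le C\Big(m^{-\varepsilon}+\frac{\log^2n}{w}+\frac{w\log^2m}{m}\Big)\le Cm^{-\varepsilon}.$$

Along either flow all coordinates increase, and $n$ grows by a bounded factor. Integration proves the claim. ∎

## 5 Predictive information for the model

Let $W(a)=2S(a)-S(2a)$ be the information between adjacent blocks of length $a$. It is nondecreasing. Iterating its definition gives, at any temperature,

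$$I_{\rm pred}(N)=\sum_{k\ge0}2^{-k-1}W(2^kN).\tag{10}$$

**Theorem 1.** *At $g=1$ there are constants $\kappa\in(0,\infty)$, $c_1$ and $c_2$ such that, as $N\to\infty$,*

$$I_{\rm pred}(N)=\kappa\log N+c_1+o(1),$$

*and the information between $N$ consecutive spins and the rest of the diagonal is $2\kappa\log N+c_2+o(1)$.*

*Proof.* For a gap $U$ of length $l$, put $u(l)=lh-S[\sigma_U|\sigma_{U^c}]$. We extend $u$ and $W$ to real arguments by taking integer parts. The chain rule gives

$$J(a+l,0,a)-J(a,l,a)=S[\sigma_U|\sigma_A]-S[\sigma_U|\sigma_A,\sigma_B].$$

For $a\ge R_l$, the right side is $u(l)+O(1/l)$. Here we use Lemma 2(b) and the bound $0\le S[\sigma_U|\sigma_A]-lh\le lI_{\rm pred}(a)/a$. By Eq. (8),

$$J(a,l,a)=W(a)-u(l)+O(1/l),\qquad a\ge R_l.\tag{11}$$

Now dilate by $t\in[1,2]$. For large $l$, Lemma 4 gives

$$W(ta)-W(a)=u(tl)-u(l)+O(l^{-\varepsilon}),\qquad R_{2l}\le a\le R_{2l}^4.\tag{12}$$

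The left side does not involve $l$, and the ranges of $a$ for $l$ and for any $l'\in[l,2l]$ overlap. Hence $u(tl)-u(l)$ converges to a limit $\varphi(t)$, with error $O(l^{-\varepsilon})$ uniformly in $t$. Equation (12) then gives

$$W(ta)-W(a)=\varphi(t)+O\big(e^{-c\sqrt{\log a}}\big).$$

The function $\varphi$ is nonnegative, and $\varphi(st)=\varphi(s)+\varphi(t)$ when $st\le2$. Thus $\varphi(t)=\kappa\log t$ with $\kappa\ge0$. Both errors are summable over dyadic scales, so $W(a)-\kappa\log a$ and $u(l)-\kappa\log l$ converge. Equation (10) gives the first formula. The second follows from $I[\sigma_U;\sigma_{U^c}]=I_{\rm pred}(l)+u(l)$.

Suppose that $\kappa=0$. Then $W$ is bounded, so two complementary half-lines share finite information. The critical Gibbs state is unique and hence has a trivial tail. Finite mutual information is continuous along decreasing $\sigma$-fields, so $J(l,l,l)\to0$.

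On the other hand, Eq. (3) gives $E\sigma_0\sigma_r\asymp r^{-1/4}$. The magnetizations of $A$ and $B$, normalized to unit variance, therefore have covariance at least $c$ when $a=l=b$. Their fourth moments are at most $3$ by the Lebowitz inequality [14]. The Cauchy–Schwarz and Pinsker inequalities give $J(l,l,l)\ge c$, a contradiction. ∎

**Theorem 2.** *At $g=1$ there is a function $\mathcal J:(0,1)\to[0,\infty)$ such that*

$$I_{\rm pred}(N,M|L)=\mathcal J(\eta)+O(m^{-1/160}),\qquad \eta=\frac{NM}{(N+L)(M+L)},$$

*whenever $m=\min(N,M,L)$ is sufficiently large and $\log(N+M+L)\le m^{1/8}$. As $\eta\to1$,*

$$\mathcal J(\eta)=-\kappa\log(1-\eta)+\mathrm{const}+o(1).$$

*Proof.* The hypothesis of Lemma 4 persists under dilation, and the errors of successive unit-time dilations form a geometric series. Thus $J(sa,sl,sb)$ has a limit as $s\to\infty$, and this limit is within $O(m^{-\varepsilon})$ of $J(a,l,b)$. The limit exists on every ray of positive triples and is invariant under both flows.

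Rays are labeled by $p=a/n$ and $q=(a+l)/n$. Under $\mathcal V_1$ we have $\dot p=-p(1-p)/2$ and $\dot q=-q(1-q)/2$. The orbits are exactly the level sets of $p(1-q)/[q(1-p)]=\eta$, so the limit is a function of $\eta$.

Finally, take $a=b=lR_l$ and let $l\to\infty$. By Eq. (11), $\mathcal J(\eta)=\kappa\log(a/l)+\mathrm{const}+o(1)$, while $1-\eta\sim2l/a$. ∎

We now leave the critical point.

**Theorem 3.** *There is a constant $C$ such that, for all $1/2\le g\le2$ and all $N\ge1$,*

$$\big|I_{\rm pred}(N)-\kappa\log\min(N,\xi)\big|\le C .$$

*Proof.* Let $A,U,B$ be consecutive intervals with $|A|=|B|=n$ and $|U|=jn$, where $j=1,2$. Write $F_g^{(j)}(n)=I[\sigma_A;\sigma_B|\sigma_U]$. Expanding in block entropies gives

$$W(2n)-W(n)=2F_g^{(1)}(n)+F_g^{(2)}(n).$$

Appendix B proves that

$$|F_g^{(j)}(n)-F_1^{(j)}(n)|\le C\sqrt{n/\xi}\quad(n\le\xi),\qquad F_g^{(j)}(n)\le Ce^{-cn/\xi}\quad(n\ge\xi).\tag{13}$$

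For $g<1$, the second bound is proved in the plus state. This suffices, because block entropies in the plus and free states differ by at most $\log2$.

Sum Eq. (13) over dyadic $n$, and use the critical asymptotics and the monotonicity of $W$. This gives $W(n)=\kappa\log\min(n,\xi)+O(1)$. Equation (10) completes the proof. ∎

## 6 Discussion

In the range $1/2\le g\le2$, predictive information diverges only at the transition. On approaching the transition from either phase, its saturation value grows as $\kappa\log\xi$. The coefficient that governs this growth also governs the critical divergence and the short-gap singularity of the scaling limit. This is the behavior expected in Refs. [1, 2].

The gap introduced in Ref. [2] plays two roles here. It produces a finite limit that depends only on conformal geometry. Through Eq. (11), it also turns the invariance of this limit into the logarithmic law for adjacent blocks. By self-duality, critical measurements in the transverse basis have the law of $\tau$. Theorem 1 therefore also proves the form of the interval entropy assumed in Ref. [7].

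Several questions remain. We have not computed $\kappa$, and its value $\approx0.06002$ is known only numerically [6]. The proofs concern exact observations of a diagonal in infinite volume. They do not cover rings, noisy measurements, or nonequilibrium dynamics. Finally, Theorem 3 locates the crossover but does not determine its bounded scaling function.

## Appendix A. Bounding the nonlinear terms

We prove Eq. (9). Let $d_x$ be the distance from $x$ to the nearest end of $A$ or $B$, and put

$$D=D_x=\tfrac14\max(d_x,m^{1/4}).$$

Then $\sum_xD_x^{-41/40}\le Cm^{-1/160}$. The sites within distance $D$ of $x$ meet at most one of $A$ and $B$.

**Single spins.** Define $\chi_k$ with $(V,Y)=(A,B)$ for $k\in A$, and with $(V,Y)=(B,A)$ for $k\in B$. Put $\chi_k=0$ for all other sites. We claim that

$$\|\nabla_kG\|_2\le C\|\chi_k\|_2\le C/D\qquad\text{for }|k-x|\le D.\tag{14}$$

If $d_k\ge m^{1/4}$, this follows from Lemma 1. Otherwise suppose $k\in A$, and let $\Lambda$ be the end piece of $A$ with $d_k+1$ sites that contains $k$. Relative entropy dominates squared Hellinger distance. The triangle inequality and Eq. (4) then give

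$$cE\chi_k^2\le I[\sigma_k;\sigma_B|\sigma_{A\setminus k}]\le I[\sigma_\Lambda;\sigma_B|\sigma_{A\setminus\Lambda}].$$

The last quantity is a difference of two values of $J$. By Eq. (8) it is at most $Cm^{-3/4}\log^2m\le Cm^{-1/2}$. The case $k\in B$ is the same, and Eq. (14) follows.

**Changes of measure.** Write $\delta=\delta^{x,\pm}$. By Eq. (6), $|\delta_e|\le C\lambda_e$ and $\sum_e|\delta_e|\le C$. Hence the variable

$$\Xi=\sum_e|\delta_e|\,\omega_e/\lambda_e$$

has $Ee^{p\Xi}$ bounded by a constant depending only on $p$. Whenever $|\delta'_e|\le|\delta_e|$ for all $e$, a Poisson law with intensities $\lambda+\delta'$ has density at most $Ce^\Xi$. We also use the Poisson identity

$$\lambda_eE\,\Phi(\omega+e)=E[\omega_e\Phi(\omega)].\tag{15}$$

Let $\rho$ be the largest power of two not exceeding $D^{1/10}$. Split $\delta=\delta^s+\delta^\ell$ into its parts on short links, with $|e|\le\rho$, and on long links.

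**Short links.** We have the series

$$\Psi(\delta^s)-\Psi(0)=e^{-\sum_e\delta_e^s}\sum_{j\ge1}\frac1{j!}\sum_{e_1,\dots,e_j}\delta^s_{e_1}\cdots\delta^s_{e_j}\,E\big[G(\omega+e_1+\dots+e_j)-G(\omega)\big].\tag{16}$$

It holds by superposition for nonnegative $\delta^s$, and by analyticity in general.

Suppose the sites within distance $D$ of $x$ do not meet $B$; the other case is symmetric. If $\zeta$ is the total flipped set, the expectation in Eq. (16) is

$$-E\,D_{\rm KL}\big(P(\cdot|\sigma_A)\,\big\|\,P(\cdot|\sigma_A^\zeta)\big).$$

This is where optimality of the predictor enters: the expression is of second order in the change of the prediction. Since $|\zeta|\le2\rho$, the logarithm of the likelihood ratio is $O(\rho)$. The relative entropy is thus at most $C\rho$ times the squared Hellinger distance, by the inequality $t\log t-t+1\le C(1+\log^+t)(\sqrt t-1)^2$.

Flip the intervals of $e_1,\dots,e_j$ in order, one spin at a time. There are at most $j\rho$ steps, so the squared Hellinger distance is at most $j\rho$ times the sum of $\chi_k^2$ over the steps. Each step is evaluated at $\omega+e_1+\dots+e_i+e'$, where $e'$ is a possibly empty initial piece of $e_{i+1}$.

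Sum over $e_1,\dots,e_i$ with weights $|\delta|$. By Eq. (15), the result is at most

$$E\big[\Xi^i\chi_k^2(\omega+e')\big]\le C\|\Xi^i\|_4\,(\rho^2/D^2)^{3/4}.$$

Here we used Hölder's inequality, $\chi_k^2\le2$, and Eqs. (4) and (14). The sum of the absolute values of all terms in Eq. (16) is consequently at most

$$\rho^{9/2}D^{-3/2}\sum_{j\ge1}\frac{C^jj^2}{j!}\,\|(1+\Xi)^j\|_4\le CD^{-21/20}.$$

The series converges because $(1+\Xi)^j\le j!\,p^{-j}e^{p(1+\Xi)}$ for every $p>0$. Its $j=1$ term bounds $|\Psi'(0)\delta^s|$. That term also bounds the short part of the sum in Eq. (9), since $|\delta_e|\ge c|e|^{-2}$ for $e\ni x$.

**Long links.** The rest of the Taylor remainder is

$$\Psi(\delta)-\Psi(\delta^s)-\Psi'(0)\delta^\ell=\int_0^1\!\!\int_0^1\Psi''\big(t'(\delta^s+t\delta^\ell)\big)\,[\delta^s+t\delta^\ell,\ \delta^\ell]\,dt'\,dt .$$

We must therefore bound

$$\sum|\delta_{e_1}|\,|\delta_{e_2}|\,E_{\delta'}|\nabla_{e_1}\nabla_{e_2}G|,\tag{17}$$

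uniformly for $|\delta'|\le|\delta|$, where the sum is over pairs with at least one long link.

Group the links into classes $r/2<|e|\le r$, with $r$ a power of two. Let $y,z$ be independent and uniform on $[x-r,x+r]$. On class $r$, Eq. (6) gives

$$|\delta_e|\le\frac Cr\Big(P(\{x,z\}=e)+P(\{y,z\}=e)\Big).\tag{18}$$

A link with equal ends is treated as empty.

Suppose the density of a law is bounded by an increasing function of $\omega$. By Eq. (15), adding an independent link with distribution $\pi$ multiplies this bound by at most $1+\sum_e\pi_e\omega_e/\lambda_e$. The $p$th cumulant of this sum is $\sum_e\pi_e(\pi_e/\lambda_e)^{p-1}$. There are two cases.

- For a *spread* link $\{y,z\}$, we have $\pi_e/\lambda_e\le C$. The factor has bounded $L^{12}$ norm.
- For a *pinned* link $\{k,z\}$, with $k$ fixed and $|k-x|\le r$, we have $\pi_e/\lambda_e\le Cr$. The factor has $L^3$ norm at most $Cr^{2/3}$.

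Hölder's inequality with exponents $2,3,12,12$, together with Eq. (14), now gives

$$E_{\delta'}\big|(\nabla_kG)(\omega+\{k,z\}+e'')\big|\le Cr^{2/3}/D,\qquad |k-x|\le\min(r,D).\tag{19}$$

Here $e''$ is either empty or an independent spread link of any class, and the expectation includes the random links.

Consider classes $r_1\le r_2$ with $r_2>\rho$, and first suppose $r_1\le D$. By Eq. (18), we may take $e_i=\{y_i,z_i\}$, with $z_i$ uniform and $y_i$ either uniform or equal to $x$. This costs a factor $C/(r_1r_2)$. We bound $G(\omega+e_1)-G(\omega)$ and $G(\omega+e_1+e_2)-G(\omega+e_2)$ by moving link ends one bond at a time. Each move flips one spin.

- For the first difference, and for the second when $y_2$ is uniform, move $y_1$ to $z_1$. This removes $e_1$.
- If $y_2=x$ and $y_1$ is uniform, move the end $x$ of $e_2$ to $y_1$. The two ends at $y_1$ cancel, leaving $\{z_1,z_2\}$. Then move $z_1$ to $x$, which leaves $e_2$.
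- If $y_1=y_2=x$, the added links already act as $\{z_1,z_2\}$. Move $z_1$ to $x$.

Bound each such path by the sum over all positions $k\in[x-r_1,x+r_1]$ of the moving end. Every term has the form (19), so each difference has mean absolute value at most $Cr_1r_2^{2/3}/D$. The pair of classes thus contributes at most $Cr_2^{-1/3}/D$ to Eq. (17). Summing over dyadic $r_1\le r_2$ with $r_2>\rho$ gives

$$C\rho^{-1/4}/D\le CD^{-41/40}.$$

If $r_1>D$, Eq. (5) bounds the contribution by $C\log r_1/(r_1r_2)$. These terms sum to $O(D^{-2}\log D)$.

It remains to treat the long links in the sum in Eq. (9). For a class $\rho<r\le D$, moving $x$ to $z$ gives a contribution of at most $Cr^{-2}\cdot r^{5/3}/D$. For $r>D$, Eq. (5) gives $C(r^{-2}+(rn)^{-1})\log r$. Since $D\le n$, both dyadic sums are $O(D^{-41/40})$. This proves Eq. (9).

## Appendix B. Bounding information away from the critical point

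We prove Eq. (13), using three published results.

1. In a finite Ising ferromagnet with arbitrary external fields, the covariance of two spins is at most their correlation in zero field [15, Corollary 1.3].
2. The magnetization of a spin is subadditive as a function of nonnegative external fields. This follows from the GHS inequality [16].
3. Consider the associated random-cluster model, with $1/2\le g\le2$. Up to scales of order $\xi$, a rectangle of bounded aspect ratio has an open crossing with probability at least $c$, and likewise a dual crossing, for any boundary conditions at a comparable distance. For $g>1$, two boxes of side $\xi$ at distance $r$ are connected with probability at most $Ce^{-cr/\xi}$. For $g<1$, the same holds for dual connections. See Theorems 1.3 and 2.1 and Section 2.4 of Ref. [17], and Ref. [18] for the correlation length.

Correlation inequalities are applied in finite boxes, followed by the infinite-volume limit. Write $F_g=E\iota$, where

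$$\iota=\log\frac{P(\sigma_A,\sigma_B|\sigma_U)}{P(\sigma_A|\sigma_U)P(\sigma_B|\sigma_U)}.$$

**A pointwise bound.** Merge $A$ into one spin and $B$ into another. Let $\tanh K(A,B)$ be their zero-field correlation. In both the free and the plus state,

$$|\iota|\le8K(A,B)\le C(1+n/\xi).\tag{20}$$

To prove this, fix $\sigma_U$ and let $K'$ be the effective coupling of the merged spins under this conditioning. Add fields on these two spins that cancel their effective fields. Their covariance is then $\tanh K'$, so result 1 gives $K'\le K$.

The function $w(s,t)=P(\sigma_A=s,\sigma_B=t|\sigma_U)$ is log-supermodular, being a marginal of a ferromagnet. Hence

$$0\le\log\frac{w(s,t)\,w(-,-)}{w(s,-)\,w(-,t)}\le4K',$$

which gives the first inequality in Eq. (20).

For the second, $\tanh K$ is the probability that $A$ and $B$ are connected when each is wired. By result 3 and the FKG inequality, a dual circuit separates them with probability at least $c^{1+n/\xi}$.

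**Large scales, $g>1$.** Cut $A$ and $B$ into $O(n/\xi)$ pieces of length at most $\xi$. Two applications of result 2 give

$$\tanh K(A,B)\le\sum_{A',B'}\tanh K(A',B').$$

For large $n/\xi$, the pieces $A'$ and $B'$ are surrounded by disjoint open circuits of size $O(\xi)$ with probability at least $c$. Outside the innermost such circuits, the conditional law dominates the law with the two pieces wired. Result 3 then gives $\tanh K(A',B')\le Ce^{-cn/\xi}$. With Eq. (20), this yields $F_g\le Ce^{-cn/\xi}$.

**Large scales, $g<1$.** Work in the plus state. Choose an annulus of width comparable to $n$ that surrounds $B$ and leaves $A$ outside. Let $\mathcal O$ be the event that it contains a circuit of plus spins around $B$. An open circuit connected to infinity is such a circuit. Result 3 and a union bound over boxes therefore give $P(\mathcal O^c)\le Ce^{-cn/\xi}$.

Couple $P(\cdot|\sigma_A,\sigma_U)$ monotonically with $P(\cdot|\sigma_A=+,\sigma_U)$, exploring from outside. If the lower configuration has a plus circuit, both have it, and they can be made equal inside it. Thus the mean total variation distance between the two laws of $\sigma_B$ is at most $P(\mathcal O^c)$.

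Let $P^*$ be the law with the same marginals on $A\cup U$ and $U\cup B$ under which $\sigma_A$ and $\sigma_B$ are independent given $\sigma_U$. The preceding bound gives $\|P-P^*\|_1\le Ce^{-cn/\xi}$. Since $E^*\iota\le0$,

$$F_g\le\|\iota\|_\infty\|P-P^*\|_1\le Ce^{-cn/\xi}.$$

**Small scales.** Let $n\le\xi$. By Eq. (20), both $\iota_g$ and $\iota_1$ are bounded. Their difference is a signed sum of four log-likelihood ratios of marginals. Since $\min(1,|\log t|)\le C|1-t|$, we get $|F_g-F_1|\le C\|P_g-P_1\|_1$. It therefore suffices to show that the laws of $\tau_1,\dots,\tau_k$, for $k\le4\xi$, satisfy

$$\|P_g-P_1\|_1\le C\sqrt{k/\xi}.\tag{21}$$

For a real $k\times k$ contraction $T$ and a diagonal sign matrix $s$, put $P_T(s)=\det[(1+sT)/2]$. This is a probability law. When $T$ is the Toeplitz matrix of Eq. (2), it is the law of $\tau$. We claim that

$$\|P_T-P_{T'}\|_1\le\|T-T'\|_{\rm tr},\tag{22}$$

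a classical counterpart of a bound for Gaussian states [19].

Let $u,v$ be unit vectors. The derivative of $P_T$ in the direction $uv^{\sf T}$ is a bordered determinant. It does not change when $T$ is replaced by $T^0=(1-uu^{\sf T})T(1-vv^{\sf T})$. It therefore equals $\frac12(P_{T^0+uv^{\sf T}}-P_{T^0-uv^{\sf T}})$. Both matrices here are contractions, so the derivative has $\ell^1$ norm at most $1$. A singular value decomposition of $T'-T$ and integration along the segment prove Eq. (22).

Now write $\phi_g=\phi_1e^{i\alpha}$. With $t=\min(g,1/g)$,

$$\alpha(\theta)=-\arctan\Big(\frac{1-g}{1+g}\cot\frac\theta2\Big)=\pm\sum_{r\ge1}\frac{1-t^r}{r}\sin r\theta .$$

Let $\alpha_k$ be its Fejér mean of degree $k$. The coefficients are at most $1/\xi$, so $\|\alpha_k\|_2\le C\sqrt k/\xi$.

The function $\alpha$ is monotone on $(0,2\pi)$, and $|\alpha(\theta)|\le C\min(1,1/(\xi|\theta|))$ for $|\theta|\le\pi$. Its $L^1$ modulus of continuity at a shift $\vartheta$ is thus at most $C\sqrt{|\vartheta|/\xi}$. Hence $\|\alpha-\alpha_k\|_1\le C/\sqrt{k\xi}$. The trace norm of a $k\times k$ Toeplitz matrix is at most $k$ times the $L^1$ norm of its symbol. By Eq. (22), replacing $\alpha$ by $\alpha_k$ costs at most $C\sqrt{k/\xi}$.

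Finally, consider the symbols $\phi_1e^{is\alpha_k}$ for $0\le s\le1$. Their states arise by rotating the even Majoranas with the real antisymmetric Toeplitz generator $\Omega$ of symbol $i\alpha_k$. On functions of $\tau_1,\dots,\tau_k$, this generator acts, up to sign, as the commutator with

$$\mathcal Q=\tfrac14\sum_{x,y\in[-k,2k]}\Omega_{xy}\gamma_{2x+2}\gamma_{2y+2}.$$

The even Majoranas remain uncorrelated throughout, so Wick's theorem gives $\langle\mathcal Q^*\mathcal Q\rangle\le Ck\|\alpha_k\|_2^2\le C(k/\xi)^2$. By the Cauchy–Schwarz inequality, the mean of any such function bounded by $1$ changes by at most $Ck/\xi$. This proves Eq. (21), and with it Eq. (13).
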